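# BUNDLE PRICING FOR SUBMODULAR BUYERS: A TIGHT LOGARITHMIC RATIO IN OFFLINE AND ONLINE SETTINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller picks a bundle of at most $k$ out of $n$ products and posts one price for it. Previous guarantees for this problem assume that revenue is a nearly submodular function of the bundle. We assume only that each buyer's valuation is monotone and submodular, and show that the attainable fraction of the optimal revenue is $\Theta(1/\log k)$.

**Offline.** Given a list of buyers, a greedy algorithm earns a $1/(\ln k+O(\ln\ln k))$ fraction of the optimum. Under the Exponential Time Hypothesis, this order is the best possible in polynomial time, even for additive buyers.

**Online.** The same fraction is attainable from sale/no-sale feedback on an arbitrary sequence of buyers, with regret $\widetilde O(nk^3)$ independent of the horizon. No seller can attain a fraction $\omega(1/\log k)$ in polynomially many rounds. This lower bound is unconditional, and holds for i.i.d. buyers with scaled matroid rank valuations.

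## 1 INTRODUCTION

A streaming service assembling a channel package, or a retailer choosing a featured gift box, makes one offer to customers with different tastes. The standard assumption about each customer is diminishing returns. If the seller wanted to maximize the customers' total value, this assumption would suffice for greedy selection to reach $1-1/e$ of the optimum. Revenue is harder, because a single price works well only if many customers assign *similar* values to the bundle.

The paper *Optimal Pricing for Bundles: Using Submodularity in Offline and Online Settings* (henceforth OPB) gives an online algorithm with regret $\widetilde O(T^{3/4})$ against a fraction $1-e^{-(1-\kappa_g)}$ of the best offer. It assumes that the *optimal revenue* of a bundle is a submodular function plus a supermodular function of curvature $\kappa_g$. This leaves open what can be guaranteed from assumptions on the *buyers*. As Section 2 shows, greedy selection by revenue can lose a factor of $k/4$ with just two additive buyers. We answer this question up to a constant factor.

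**Main result.** *(Informal) With submodular buyers, an efficient seller can earn a $\Theta(1/\log k)$ fraction of the revenue of the best bundle and price, and no more.*

**Definition 1.** *A **buyer** is a function $v:2^{[n]}\to[0,1]$ with $v(\emptyset)=0$ that is monotone and submodular, i.e. $v(A)+v(B)\ge v(A\cup B)+v(A\cap B)$. The buyer is **additive** if $v(S)=\sum_{i\in S}v(\{i\})$. A **matroid rank function** is an integer-valued submodular function that vanishes on $\emptyset$ and has all marginal values in $\{0,1\}$.*

Throughout, $3\le k\le n$. An *offer* is a pair $(S,p)$ with $|S|\le k$, and buyer $v$ accepts it if $v(S)\ge p$. For buyers $v_1,\dots,v_T$, the benchmark is
$$\mathrm{OPT}=\max_{|S|\le k,\;p\ge0}\;p\cdot\#\{t:v_t(S)\ge p\}.$$
We consider two settings.

- **Offline setting.** The seller can evaluate every $v_t$ and must output one offer.
- **Online setting.** The buyers are fixed in advance but unknown. In round $t$ the seller makes an offer $(S_t,p_t)$ and sees only whether it is accepted. With $\mathrm{Rev}$ denoting the total payment,
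$$\mathrm{Regret}_{T,\alpha}=\alpha\,\mathrm{OPT}-\mathbb E[\mathrm{Rev}].$$

### 1.1 RELATED WORK

**Bundle pricing.** The effect of correlated values on bundling goes back to Adams & Yellen (1976). Hart & Nisan (2017), Babaioff et al. (2014) and Rubinstein & Weinberg (2015) compare separate sales and the grand bundle with optimal mechanisms, and Rubinstein (2016) computes near-optimal partitions into bundles. These guarantees concern independent items and place no limit on bundle size. Sun et al. (2025) select and price a single bundle under Gaussian values. Our model is incomparable with that of OPB, which allows some complementarity but restricts the revenue function. We know of no earlier tight ratio for a size-constrained bundle and arbitrary additive or submodular buyers.

**Dynamic pricing.** Kleinberg & Leighton (2003) give regret bounds for one product. Trading a small multiplicative loss for a horizon-free additive loss appears in Auer et al. (2002) and Blum & Hartline (2005). Our Lemma 3 is a version of the multi-scale experts bound of Bubeck et al. (2019).

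**Submodular maximization.** We use one learner per bundle position, following Streeter & Golovin (2008). For adversarial submodular bandits, Nikolaou & Terzi (2026) obtain $\sqrt T$ regret, and Quinn & Aggarwal (2026) obtain horizon-free regret by exploiting slack in the ratio. These submodular guarantees do not apply to revenue, which is not submodular in the bundle.

**Lower bounds.** Our offline reduction uses Label Cover in the manner of Feige (1998), with logarithmically many scales as in Demaine et al. (2008). Our online lower bound combines the matroids of Balcan & Harvey (2018) with the plane encoding of polynomials used by Raz & Safra (1997). The sampling argument in Lemma 5 is in the spirit of Katz & Trevisan (2000).

### 1.2 CONTRIBUTIONS

- We find an objective for greedy selection, the area under part of the demand curve, which loses only a factor $\ln k+O(\ln\ln k)$. We prove hardness of the same order for additive buyers (Theorem 1).
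- We attain the same ratio online, with regret independent of $T$ and no distributional or smoothness assumption (Theorem 2).
- We show that the logarithm is unavoidable in polynomially many rounds, even with unlimited computation (Theorem 3). In particular, no constant-factor guarantee like that of OPB holds for general submodular buyers.

## 2 OFFLINE SETTING

**Motivating example.** Let $k\ge4$. One additive buyer values each of $a_1,\dots,a_k$ at $1/k$. Another values $b_1$ at $3/k$ and each of $b_2,\dots,b_k$ at $1/k^2$. Greedy selection by optimal revenue starts with $b_1$. After that, no single $a_i$ raises revenue, while every remaining $b_i$ does. The resulting bundle earns less than $4/k$, although $\{a_1,\dots,a_k\}$ earns $1$. Revenue gives no credit for progress with a buyer who is still below the price.

**The area objective.** We give credit for that progress, down to roughly $1/k$ of a target price. Set
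$$\delta=\frac1{\lceil10\ln k\rceil},\qquad p_a=(1+\delta)^{-a},\qquad \Lambda=\lceil\log_{1+\delta}(k/\delta)\rceil .$$
For a *target* $a\in\{0,1,\dots\}$, define
$$\phi_a(z)=\int_{p_{a+\Lambda}}^{p_a}\mathbf 1\{z\ge y\}\,dy=\big(\min\{z,p_a\}-p_{a+\Lambda}\big)_+ .$$
Then $\sum_t\phi_a(v_t(S))$ is the area under the demand curve of $S$ between two prices. It need not be submodular, but it has the following property.

**Lemma 1.** *If $|S^*|\le k$ and a buyer $v$ has $v(S^*)\ge p_a$, then for every $S$,*
$$\sum_{i\in S^*}\big[\phi_a(v(S\cup\{i\}))-\phi_a(v(S))\big]\ge(1-\delta)p_a-\min\{v(S),p_a\}.$$

The next lemma turns greedy progress in area into revenue. It allows errors and randomness so that it also applies online.

**Lemma 2.** *Fix a target $a$ and a set $S^*$ with $|S^*|\le k$, and let $Q=p_a\cdot\#\{t:v_t(S^*)\ge p_a\}$. For each $t$, let $\emptyset=S_{t,0}\subseteq\dots\subseteq S_{t,k}$ be random sets, and put $F_j=\sum_t\mathbb E\,\phi_a(v_t(S_{t,j}))$. Suppose that*
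$$(1+\delta/k)F_j\ge\sum_t\mathbb E\,\phi_a\big(v_t(S_{t,j-1}\cup\{i\})\big)-\xi\qquad\text{for all }j\in[k],\ i\in[n].\tag{1}$$
*Then, for a number $\Gamma=\ln k+O(\ln\ln k)$ that depends only on $k$ and is at least $\ln k$,*
$$M_a:=\max_{\ell\in[\Lambda]}\;p_{a+\ell}\sum_t\mathbb P[v_t(S_{t,k})\ge p_{a+\ell}]\;\ge\;\frac{(1-2\delta)Q-k\xi}{\Gamma}.$$

**Theorem 1.**

*(a) A deterministic polynomial-time algorithm finds an offer with revenue at least $\mathrm{OPT}/(\ln k+O(\ln\ln k))$.*

*(b) There is a constant $K$ such that, under the Exponential Time Hypothesis, no polynomial-time algorithm guarantees revenue $(K/\ln k)\,\mathrm{OPT}$ for all large $k$. This holds for explicitly listed additive buyers. For such buyers, guaranteeing any fixed positive fraction of $\mathrm{OPT}$ is NP-hard.*

Appendix A proves the two lemmas and part (a). Appendix B proves part (b).

## 3 ONLINE SETTING

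The area objective can be measured from sales. If the price is uniform on $[p_{a+\Lambda},p_a]$, the probability that buyer $v$ purchases $S$ is proportional to $\phi_a(v(S))$. Our algorithm passes such measurements to copies of the following learner.

A *learner* has finitely many experts, a prior $\pi$, ranges $B_i>0$ and a rate $\eta\in(0,1]$. When the cumulative gains are $G_i$, it uses the distribution
$$w(i)=\pi_i\exp\big(\eta(G_i-\lambda)/B_i\big),$$
where $\lambda$ is chosen to make the weights sum to one.

**Lemma 3.** *For every sequence of gains $g_t(i)\in[0,B_i]$ and every expert $i$,*
$$(1+\eta)\sum_t\langle w_t,g_t\rangle\ge\sum_tg_t(i)-\frac1\eta\Big(B_i\ln\frac1{\pi_i}+\sum_{i'}\pi_{i'}B_{i'}\Big).$$

---

**Algorithm 1** Online Area Greedy

---

**Input:** $n,k,T$.

**Initialization:** Use targets $0\le a\le\lceil\log_{1+\delta}T\rceil$, with probabilities $\mu_a\propto\sqrt{p_a}$.

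- For each target $a$ and each $j\in[k]$, create a *slot learner* $(a,j)$. Its experts are the products, with uniform prior, ranges $3nk/\delta^2$ and rate $\delta/k$.
- Create one *price learner*. Its experts are the pairs $(a,\ell)$ with $\ell\in[\Lambda]$, with prior $\mu_a/\Lambda$, ranges $3\Lambda\sqrt{p_a}/\delta^2$ and rate $\delta$.

**In each round $t$:**

1. Every slot learner independently draws a product. Let $S^a_{t,j}$ be the set drawn by learners $(a,1),\dots,(a,j)$.
2. Do one of the following.
   - *Exploit, with probability $1-2\delta$.* Draw $(a,\ell)$ from the price learner and offer $(S^a_{t,k},p_{a+\ell})$.
   - *Test a product, with probability $\delta$.* Draw $a\sim\mu$, and draw $j\in[k]$, $i\in[n]$ and $y\in[p_{a+\Lambda},p_a]$ uniformly. Offer $(S^a_{t,j-1}\cup\{i\},y)$. On a sale, expert $i$ of learner $(a,j)$ gains $nk(p_a-p_{a+\Lambda})/(\delta\mu_a)$.
   - *Test a price, with probability $\delta$.* Draw $a\sim\mu$ and a uniform $\ell\in[\Lambda]$. Offer $(S^a_{t,k},p_{a+\ell})$. On a sale, expert $(a,\ell)$ of the price learner gains $\Lambda p_{a+\ell}/(\delta\mu_a)$.
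3. Set all other gains to zero and update the learners.

---

### 3.1 REGRET ANALYSIS

**Theorem 2.** *There is $\alpha=1/(\ln k+O(\ln\ln k))$ such that, for every $T$ and every sequence of buyers, Algorithm 1 satisfies*
$$\mathrm{Regret}_{T,\alpha}=O(nk^3\log n\log^2k).$$

The algorithm maintains $\mathrm{poly}(n,\log T)$ weights. The proof is in Appendix C.

### 3.2 A MATCHING LOWER BOUND

For a distribution $\mathcal D$ over buyers, let $\mathrm{opt}(\mathcal D)$ be the largest value of $p\,\mathbb P_{v\sim\mathcal D}[v(S)\ge p]$ over offers $(S,p)$.

**Theorem 3.** *For every $C\ge1$ there is a constant $K$ such that the following holds for infinitely many $k$, with $k\le n\le k^{K}$. For every randomized seller and every $T\le n^C$, there is a distribution $\mathcal D$ over scaled matroid rank functions with $\mathrm{opt}(\mathcal D)\ge1/(3\sqrt k)$ such that, on i.i.d. buyers from $\mathcal D$,*
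$$\mathbb E[\mathrm{Rev}]\le\frac K{\ln k}\,T\,\mathrm{opt}(\mathcal D).$$
*This holds even if the seller has unlimited computation and observes $v_t(S_t)$ exactly.*

**Corollary 1.** *If $\alpha(k)\ln k\to\infty$, no seller guarantees $\mathrm{Regret}_{T,\alpha(k)}=O(n^{c}T^{1-\beta})$ for any constants $c,\beta>0$.*

*Proof.* Take $C=\lceil(c+2)/\beta\rceil$ and $T=n^C$. The claimed regret is $O(T/n^2)$. Since $\mathbb E[\mathrm{OPT}]\ge T\,\mathrm{opt}(\mathcal D)$, Theorem 3 gives expected regret at least $T/(3\sqrt k\ln k)$ for large $k$. This is a contradiction. $\square$

We outline the construction here and prove Theorem 3 in Appendix D.

**Many scales.** There are $L=\Theta(\log k)$ classes of buyers, and a buyer of class $j$ values each product she wants at $2^{-j}$. A good bundle concentrates its value on a few buyers in each class and sells to all of them at price $1$. A typical bundle spreads its value thinly. It then needs a price near $2^{-j}$ for class $j$, so any single price loses a factor of order $L$.

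**Many candidates.** A product is a polynomial on a plane in $\mathbb F_q^3$. A bundle can concentrate its value only through products that fit together into a trivariate polynomial. The seller may know this, but there are far more than $n^C$ such polynomials.

**One hidden winner.** The buyers treat the products of each polynomial as near-substitutes, except for one hidden polynomial. Each offer can test only a short list of candidates for the exception.

## 4 CONCLUSION

Diminishing returns on the buyers' side support an efficient $\Theta(1/\log k)$ approximation to the best bundle and price. Full knowledge of the buyers and one-bit feedback lead to the same order. Two questions remain open.

**The leading constant.** Our algorithms lose $(1+o(1))\ln k$. Our lower bounds have smaller constants, and the constant in Theorem 3 depends on the exponent $C$.

**Additive buyers with unlimited computation.** Theorem 3 uses substitutes in an essential way. We do not know whether polynomially many offers suffice for a constant ratio with additive buyers.

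## REFERENCES

- Adams, W. and Yellen, J. (1976). Commodity bundling and the burden of monopoly. *Quarterly Journal of Economics*.
- Anonymous (OPB). Optimal pricing for bundles: Using submodularity in offline and online settings. Manuscript.
- Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*.
- Babaioff, M., Immorlica, N., Lucier, B. and Weinberg, S. M. (2014). A simple and approximately optimal mechanism for an additive buyer. *FOCS*.
- Balcan, M.-F. and Harvey, N. (2018). Submodular functions: Learnability, structure, and optimization. *SIAM J. Computing*.
- Blum, A. and Hartline, J. (2005). Near-optimal online auctions. *SODA*.
- Bubeck, S., Devanur, N., Huang, Z. and Niazadeh, R. (2019). Multi-scale online learning: Theory and applications to online auctions and pricing. *JMLR*.
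- Demaine, E., Feige, U., Hajiaghayi, M. and Salavatipour, M. (2008). Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Computing*.
- Feige, U. (1998). A threshold of ln n for approximating set cover. *JACM*.
- Hart, S. and Nisan, N. (2017). Approximate revenue maximization with multiple items. *Journal of Economic Theory*.
- Kaas, R. and Buhrman, J. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*.
- Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *STOC*.
- Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Moshkovitz, D. (2014). Parallel repetition from fortification. *FOCS*.
- Moshkovitz, D. (2015). The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*.
- Moshkovitz, D. and Raz, R. (2010). Two-query PCP with subconstant error. *JACM*.
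- Nikolaou, I. and Terzi, E. (2026). Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
- Quinn, C. J. and Aggarwal, V. (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- Raz, R. and Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*.
- Rubinstein, A. (2016). On the computational complexity of optimal simple mechanisms. *ITCS*.
- Rubinstein, A. and Weinberg, S. M. (2015). Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*.
- Streeter, M. and Golovin, D. (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- Sun, H., Li, X. and Teo, C.-P. (2025). Partition and prosper: Design and pricing of single bundle. *Operations Research*.

## A PROOFS OF LEMMAS 1 AND 2 AND THEOREM 1(a)

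*Proof of Lemma 1.* The function $\bar v=\min\{v,p_a\}$ is monotone and submodular. Since $p_{a+\Lambda}\le\delta p_a/k$, we have $\bar v-\delta p_a/k\le\phi_a(v)\le\bar v$. The sum is therefore at least
$$\sum_{i\in S^*}[\bar v(S\cup\{i\})-\bar v(S)]-\delta p_a\ge\bar v(S\cup S^*)-\bar v(S)-\delta p_a=(1-\delta)p_a-\bar v(S).\qquad\square$$

*Proof of Lemma 2.* Enlarging $S^*$ can only increase $Q$, so assume $|S^*|=k$. Let
$$\mathcal G=\{t:v_t(S^*)\ge p_a\},\qquad H=\sum_{t\in\mathcal G}\mathbb E\min\{v_t(S_{t,k}),p_a\}.$$
Subtract $F_{j-1}$ from both sides of (1) and average over $i\in S^*$. Buyers outside $\mathcal G$ contribute nonnegative increments. For buyers in $\mathcal G$, apply Lemma 1 and use $S_{t,j-1}\subseteq S_{t,k}$. This gives
$$(1+\delta/k)F_j-F_{j-1}\ge\frac{(1-\delta)Q-H}{k}-\xi .$$
Summing over $j$, with $F_0=0$ and $F_j\le F_k$, we get
$$(1+\delta)F_k+H\ge(1-\delta)Q-k\xi.\tag{2}$$

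For $\ell\in[\Lambda]$, the interval $[p_{a+\ell},p_{a+\ell-1}]$ has length $\delta p_{a+\ell}$. Hence
$$\sum_t\int_{p_{a+\ell}}^{p_{a+\ell-1}}\mathbb P[v_t(S_{t,k})\ge y]\,dy\le\delta M_a .\tag{3}$$
Summing (3) over $\ell$ gives $F_k\le\delta\Lambda M_a$.

Let $\Lambda'=\lceil\log_{1+\delta}(1/\delta)\rceil\le\Lambda$. For every $z\ge0$,
$$\min\{z,p_a\}\le\delta p_a+\int_{p_{a+\Lambda'}}^{p_a}\mathbf 1\{z\ge y\}\,dy .$$
So (3) also gives $H\le\delta Q+\delta\Lambda'M_a$.

Substituting both bounds into (2) proves the claim with $\Gamma=(1+\delta)\delta\Lambda+\delta\Lambda'$. Since $1\le\delta/\ln(1+\delta)\le1+\delta$, we have $\ln k\le\Gamma\le\ln k+O(\ln\ln k)$. $\square$

*Proof of Theorem 1(a).* Assume $\mathrm{OPT}>0$, and let $(S^*,p^*)$ be optimal. Then $p^*$ equals some positive value $v_t(S^*)$, so it is at least the smallest positive singleton value. Try all targets $a$ up to the first one whose price $p_a$ is below that value. Their number is polynomial in the input length.

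For each target, build a bundle by $k$ greedy steps on $\sum_t\phi_a(v_t(S))$, and price it optimally. Return the best offer found.

Each greedy chain satisfies (1) with $\xi=0$. Some target has $p^*/(1+\delta)\le p_a\le p^*$, and hence $Q\ge\mathrm{OPT}/(1+\delta)$. Lemma 2 completes the proof. $\square$

## B PROOF OF THEOREM 1(b)

A Label Cover instance consists of a bipartite multigraph on $A\cup B$, alphabets $\Sigma_A$ and $\Sigma$, and a map $\pi_e:\Sigma_A\to\Sigma$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$. The *value* is the largest fraction of edges that can be satisfied. We use the following result.

**Theorem** (Moshkovitz & Raz, 2010; see also Moshkovitz, 2015). *There is a constant $c_0$ such that, for $N^{-1/c_0}\le\varepsilon\le1/2$, a 3SAT formula of size $N$ can be transformed into a biregular Label Cover instance with at most $N^{1+o(1)}\varepsilon^{-c_0}$ edges and alphabets of size at most $2^{\varepsilon^{-c_0}}$. The running time is polynomial in these bounds. The value is $1$ if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

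Let $L=\lfloor\beta\log_2N\rfloor$ for a small constant $\beta>0$, and set $R=2^L$ and $\varepsilon=R^{-6}$. After taking disjoint copies if necessary, we have $N\le|A|\le N^2$.

**Adding expansion.** This step is the concatenation used by Moshkovitz (2014). Take a $\Delta$-regular multigraph on $A$, with $\Delta=R^{O(1)}$, whose normalized nontrivial eigenvalues have absolute value at most $1/R$. A power of an explicit constant-degree expander suffices (Arora & Barak, 2009, Chapter 21).

The new label of $u\in A$ lists one old label for each of its neighbors $u_1,\dots,u_\Delta$ in this graph. For each $i$ and each old edge $(u_i,w)$, create a new edge $(u,w)$ that applies the old map to coordinate $i$.

The new instance is biregular. Its value is unchanged: for any labeling of $B$, the coordinates can be optimized separately, and each old vertex occupies exactly $\Delta$ coordinates.

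From now on we use the new instance. Write $u_e$ for the left endpoint of $e$, and $e\sim w$ for a uniform edge at $w$. A uniform new edge at $w$ is a uniform old edge followed by an expander step. By Jensen's inequality and the eigenvalue bound, every $g:A\to\mathbb R$ satisfies
$$\mathbb E_w\big(\mathbb E_{e\sim w}\,g(u_e)\big)^2\le(\mathbb Eg)^2+R^{-2}\,\mathbb E[g^2].\tag{4}$$

**The market.** The products are the pairs $(u,\sigma)$ of a left vertex and a label, and $k=|A|$. There is one additive buyer for each tuple $(j,w,z,e_1,\dots,e_R)$, where $j\in[L]$, $w\in B$, $z\in\Sigma$, and each $e_i$ is an edge at $w$. Her valuation is
$$v(S)=2^{-j}\sum_{i=1}^{2^j}m(e_i,z),\qquad\text{where }m(e,z)=\#\{\sigma:(u_e,\sigma)\in S,\ \pi_e(\sigma)=z\}.$$
Dividing all values by $n$ would put them in $[0,1]$ without changing any ratio, so we omit this. We measure revenue per buyer, that is, for a uniformly random tuple.

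**Satisfiable formulas.** Take the products given by a satisfying labeling. A buyer values this bundle at $1$ whenever $z$ is the label of $w$. Price $1$ therefore earns $1/|\Sigma|$.

**Unsatisfiable formulas.** Fix an offer $(S,p)$ with $p>0$. Let $m(u)$ be the number of products of $S$ at vertex $u$. Then $\mathbb E_um(u)\le1$ and $\sum_zm(e,z)=m(u_e)$.

Write $m_i=m(e_i,z)$. With indices ranging over $[2^j]$, we have $v(S)\le X_1+X_2$, where
$$X_1=2^{-j}\max_im_i,\qquad X_2=2^{-j}\sum_{i<i'}\sqrt{m_im_{i'}} .$$
A union bound and a geometric sum give
$$p\,\mathbb P[X_1\ge p/2]\le\frac pL\,\mathbb E_{e,z}\sum_{j:\,2^j\le2m(e,z)/p}2^j\le\frac4L\,\mathbb E_{e,z}\,m(e,z)\le\frac4{L|\Sigma|}.\tag{5}$$
Let $y(w,z)=\mathbb E_{e\sim w}\sqrt{m(e,z)}$. The edges $e_i$ are independent given $w$, so Markov's inequality gives
$$p\,\mathbb P[X_2\ge p/2]\le2\,\mathbb EX_2\le\frac R{|\Sigma|}\,\mathbb E_w\sum_zy(w,z)^2.\tag{6}$$
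Split $y=y_1+y_2$, where $y_1$ is the contribution of edges with $m(u_e)\le R^2$.

To bound $y_1$, label each $u$ with $m(u)\ge1$ by a uniform choice among its labels in $S$, and label each $w$ by a maximizer $z$ of $y_1(w,\cdot)$. An edge with $m(u_e)\le R^2$ is then satisfied with probability at least $m(e,z)/R^2\ge\sqrt{m(e,z)}/R^2$. Hence $\mathbb E_w\max_zy_1(w,z)\le R^2\varepsilon$. Also $\sum_zy_1(w,z)\le R^2$ for every $w$. Therefore
$$\mathbb E_w\sum_zy_1(w,z)^2\le R^4\varepsilon=R^{-2}.$$

To bound $y_2$, let $g(u)=\sqrt{m(u)}\,\mathbf 1\{m(u)>R^2\}$. Then $\mathbb Eg\le1/R$ and $\mathbb E[g^2]\le1$. By Cauchy–Schwarz, $\sum_z\sqrt{m(e,z)m(e',z)}\le\sqrt{m(u_e)m(u_{e'})}$. Together with (4), this gives
$$\mathbb E_w\sum_zy_2(w,z)^2\le\mathbb E_w\big(\mathbb E_{e\sim w}\,g(u_e)\big)^2\le2R^{-2}.$$

Since $y^2\le2y_1^2+2y_2^2$, the right side of (6) is at most $6/(R|\Sigma|)$. Adding (5), every offer earns at most $10/(L|\Sigma|)$.

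**Conclusion.** The two cases differ by a factor $L/10=\Omega(\log k)$. The market has size $2^{R^{O(1)}\log N}$, which is $2^{O(\sqrt N)}$ when $\beta$ is small. For a large enough $K$, a polynomial-time algorithm earning $(K/\ln k)\,\mathrm{OPT}$ would thus decide 3SAT in time $2^{O(\sqrt N)}$. This contradicts the Exponential Time Hypothesis.

If $L$ is instead an arbitrarily large constant, the reduction runs in polynomial time. This proves the NP-hardness claim. $\square$

## C PROOFS OF LEMMA 3 AND THEOREM 2

*Proof of Lemma 3.* Let $\eta_i=\eta/B_i$ and
$$\Phi(G)=\min_\lambda\Big\{\lambda+\sum_i\frac{\pi_i}{\eta_i}e^{\eta_i(G_i-\lambda)}\Big\}.$$
The minimizer is the $\lambda$ that normalizes $w$. Keeping this $\lambda$ after an update, and using $e^x-1\le(1+\eta)x$ on $[0,\eta]$, gives
$$\Phi(G+g)-\Phi(G)\le(1+\eta)\langle w,g\rangle .$$
Taking $\lambda=0$ shows that $\Phi(0)\le\sum_i\pi_i/\eta_i$. Finally, $w(i)\le1$ implies $\Phi(G)\ge\lambda\ge G_i-\eta_i^{-1}\ln(1/\pi_i)$. Summing the increments proves the lemma. $\square$

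*Proof of Theorem 2.* We have $\sum_a\sqrt{p_a}\le3/\delta$, so $\mu_a\ge\delta\sqrt{p_a}/3$. All gains therefore lie in their stated ranges.

Condition on the past and on the products drawn in round $t$. The expected gain of expert $i$ of slot learner $(a,j)$ is then $\phi_a(v_t(S^a_{t,j-1}\cup\{i\}))$. The expected gain of expert $(a,\ell)$ of the price learner is $p_{a+\ell}\mathbf 1\{v_t(S^a_{t,k})\ge p_{a+\ell}\}$.

Given the past, learner $(a,j)$ draws its product independently of $S^a_{t,j-1}$. For this learner we thus have $\mathbb E\langle w_t,g_t\rangle=\mathbb E\,\phi_a(v_t(S^a_{t,j}))$. Taking expectations in Lemma 3 shows that the sets $S^a_{t,j}$ satisfy (1) with
$$\xi=3nk^2(1+\ln n)/\delta^3 .$$

For the price learner, the exploitation rounds earn $(1-2\delta)\sum_t\mathbb E\langle w_t,g_t\rangle$ in expectation. Apply Lemma 3, using $x\ln(1/x)\le1$ at $x=\sqrt{p_a}$. For every target $a$, we get
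$$\mathbb E[\mathrm{Rev}]\ge(1-3\delta)M_a-\xi',\qquad \xi'=\frac{3\Lambda}{\delta^3}\Big(\ln\frac{3\Lambda}\delta+2\Big)=O(\log^6k).$$

Let $(S^*,p^*)$ be optimal. If $\mathrm{OPT}\le1$ there is nothing to prove. Otherwise $1/T\le p^*\le1$, so some target has $p^*/(1+\delta)\le p_a\le p^*$. By Lemma 2,
$$\mathbb E[\mathrm{Rev}]\ge\frac{(1-3\delta)(1-2\delta)}{(1+\delta)\Gamma}\,\mathrm{OPT}-\frac{k\xi}\Gamma-\xi'.$$
The coefficient of $\mathrm{OPT}$ is $1/(\ln k+O(\ln\ln k))$, and the two error terms are $O(nk^3\log n\log^2k)$. $\square$

## D PROOF OF THEOREM 3

Choose a constant $d\ge1$ such that, with $D=2+\binom{d+2}2$,
$$\binom{d+3}3\ge CD+2.\tag{7}$$
Let $q$ be a sufficiently large prime, and set
$$k=q^2,\qquad n=q^D,\qquad L=\Big\lfloor\frac{\log_2q}{20(d+2)}\Big\rfloor,\qquad R=2^L .$$

### D.1 PRODUCTS

We use the $q^2$ planes
$$\{x\in\mathbb F_q^3:x_3=sx_1+s^2x_2+c\},\qquad s,c\in\mathbb F_q,$$
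and call $s$ the *slope* of the plane. Each point lies on exactly one plane of each slope. Planes with slopes $s\ne s'$ meet in a line on which $x_1+(s+s')x_2$ is constant. In particular, planes of different slopes cut a given plane in different lines.

A *product* is a pair $(h,f)$, where $h$ is one of these planes and $f\in\mathbb F_q[x_1,x_2]$ has degree at most $d$. We view $f$ as a function on $h$. There are $n$ products.

Two products *conflict* if their planes have different slopes and their functions differ somewhere on the common line. In that case the functions agree on at most $d$ points of that line.

Let $\mathcal P$ be the set of trivariate polynomials of degree at most $d$. Each $P\in\mathcal P$ defines a bundle of $k$ products, one on each plane:
$$S_P=\{(h,P|_h)\}.$$

**Lemma 4.**

*(a) If $P\ne P'$, then $|S_P\cap S_{P'}|\le d$.*

*(b) Let $X$ be a conflict-free set of products whose planes pass through a common point. If $X$ uses at least $d+2$ planes, then $X\subseteq S_P$ for some $P\in\mathcal P$.*

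*Proof.* (a) If $P-P'$ restricts to zero on a plane, it is divisible by the affine form defining that plane. It has at most $d$ such factors.

(b) The planes $h_1,\dots,h_r$ of $X$ have distinct slopes. Let $\ell_i$ be the affine form defining $h_i$, and choose one product $(h_i,f_i)\in X$ on each plane.

Suppose that $P\in\mathcal P$ matches $f_1,\dots,f_{j-1}$. Then $f_j-P|_{h_j}$ vanishes on the $j-1$ distinct lines $h_i\cap h_j$ with $i<j$. Because $q>d$, it equals $g\prod_{i<j}\ell_i|_{h_j}$, where $g\in\mathbb F_q[x_1,x_2]$ is zero or has degree at most $d-j+1$. So $P+g\prod_{i<j}\ell_i$ lies in $\mathcal P$ and matches $f_1,\dots,f_j$. By induction, some $P$ matches every $f_i$.

For any $(h,f)\in X$, the polynomial $f-P|_h$ now vanishes on at least $d+1$ distinct lines. It is therefore zero. $\square$

### D.2 SPARSIFICATION

To build matroids from the bundles $S_P$, we need small families of them to be almost disjoint. Random sampling achieves this. For a set $W$ of products and $J\subseteq\mathcal P$, define
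$$W_J=W\cap\bigcup_{P\in J}S_P,\qquad \mathrm{ov}(J)=\sum_{P\in J}|W\cap S_P|-|W_J| .$$
Let $\epsilon=1/(24(D+1))$, and fix an integer $u\ge d+1$ with $\mathbb P[\mathrm{Bin}(u,\epsilon)\le d]\le\epsilon$. Both depend only on $d$. Call $W$ *sparse* if
$$\mathrm{ov}(J)\le u|J|\qquad\text{whenever }|J|\le2R .$$

**Lemma 5.** *If $W$ contains each product independently with probability $q^{-1/2}$, then $W$ is sparse with probability $1-O(q^{-1/8})$.*

*Proof.* Say that a set $Y$ of products *pins* $P$ if $|Y\cap S_P|\ge d+1$. Let $\mathrm{cl}(Y)$ be the union of $Y$ and all sets $S_P\cap S_{P'}$ for distinct $P,P'$ pinned by $Y$. This definition does not involve $W$. By Lemma 4(a), $Y$ pins at most $|Y|^{d+1}$ polynomials, so
$$|\mathrm{cl}(Y)|\le|Y|+d|Y|^{2d+2}.\tag{8}$$

Suppose that $W$ is not sparse, and take a minimal violating family $J$. Let $X$ consist of the products of $W$ that lie in $S_P$ for at least two $P\in J$. Removing $P$ from $J$ lowers $\mathrm{ov}(J)$ by exactly $|X\cap S_P|$. By minimality, $|X\cap S_P|>u$ for every $P\in J$. Thus $s=|X|$ satisfies $d+1\le s\le4dR^2$.

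We claim that $X\subseteq\mathrm{cl}(Y)$ for some $Y$ with $|Y|\le3\epsilon s$. For each product in $X$, fix two members of $J$ whose bundles contain it. Sample $Y_0\subseteq X$ by including each product independently with probability $\epsilon$. Each $P\in J$ fails to be pinned by $Y_0$ with probability at most $\epsilon$. Form $Y$ by adding to $Y_0$ every product of $X$ whose two fixed polynomials are not both pinned. Then $X\subseteq\mathrm{cl}(Y)$ and $\mathbb E|Y|\le3\epsilon s$, which proves the claim.

By (8), any such $Y$ has $|\mathrm{cl}(Y)|\le s^{2d+3}$. The number of $s$-element sets contained in the closure of some set of at most $3\epsilon s$ products is therefore at most
$$(n+1)^{3\epsilon s}\,s^{(2d+3)s}\le q^{s/8}\,q^{s/4}.$$
Here we used $n+1\le q^{D+1}$, and $(4dR^2)^{2d+3}\le q^{1/4}$ for large $q$. Each of these sets lies in $W$ with probability $q^{-s/2}$. So $W$ fails to be sparse with probability at most $\sum_{s\ge1}q^{-s/8}$. $\square$

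### D.3 MATROIDS

The following is the construction of Balcan & Harvey (2018), written as a rank formula. We include a proof. Fix a sparse $W$, and let $b=u+d$. For $S\subseteq W$ and $J,\mathcal Q\subseteq\mathcal P$, define
$$G(S,J)=b|J|-\mathrm{ov}(J)+|S\setminus W_J|,\qquad \rho_{\mathcal Q}(S)=\min\Big\{R,\ \min_{J\subseteq\mathcal Q,\ |J|\le2R}G(S,J)\Big\}.$$

**Lemma 6.**

*(a) The function $\rho_{\mathcal Q}$ is a matroid rank function on $W$.*

*(b) Let $S\subseteq W\cap S_P$. If $P\in\mathcal Q$, then $\rho_{\mathcal Q}(S)\le b$. If $P\notin\mathcal Q$, then $\rho_{\mathcal Q}(S)=\min\{|S|,R\}$.*

*(c) For each $S\subseteq W$, at most $2R$ polynomials $P$ satisfy $\rho_{\mathcal P\setminus\{P\}}(S)\ne\rho_{\mathcal P}(S)$.*

*Proof.* For $|J|\le2R$, sparsity gives
$$G(S,J)\ge d|J|+|S\setminus W_J| .\tag{9}$$

(a) Write $\rho=\rho_{\mathcal Q}$. It is integer-valued, and $\rho(\emptyset)=0$ by (9) and the choice $J=\emptyset$. Adding a product to $S$ raises every $G(S,J)$ by $0$ or $1$, so it raises $\rho$ by $0$ or $1$.

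It remains to check submodularity for two sets $S,S'$. If $\rho(S)=R$, then $\rho(S\cup S')\le\rho(S)$ and $\rho(S\cap S')\le\rho(S')$, which suffices. The case $\rho(S')=R$ is symmetric.

Otherwise, let $J$ and $J'$ be minimizers for $S$ and $S'$. By (9), both have size less than $R$, so $|J\cup J'|\le2R$. We can rewrite $G$ as
$$G(S,J)=|S\cup W_J|-\sum_{P\in J}\big(|W\cap S_P|-b\big).$$
Since $W_{J\cup J'}=W_J\cup W_{J'}$ and $(S\cap S')\cup W_{J\cap J'}\subseteq(S\cup W_J)\cap(S'\cup W_{J'})$, we obtain
$$\rho(S)+\rho(S')\ge G(S\cup S',J\cup J')+G(S\cap S',J\cap J')\ge\rho(S\cup S')+\rho(S\cap S').$$

(b) If $P\in\mathcal Q$, use $G(S,\{P\})=b$. If $P\notin\mathcal Q$, Lemma 4(a) gives $|S\cap W_J|\le d|J|$ for all $J\subseteq\mathcal Q$. Then (9) gives $G(S,J)\ge|S|$, with equality at $J=\emptyset$.

(c) Fix a family $J$ attaining the inner minimum for $\mathcal Q=\mathcal P$. Removing any $P\notin J$ from $\mathcal Q$ leaves that minimum unchanged. $\square$

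### D.4 BUYERS

A buyer's *type* $(j,x,z,W,Z)$ is drawn as follows.

- Draw $j\in[L]$, $x\in\mathbb F_q^3$ and $z\in\mathbb F_q$ uniformly, and draw $W$ as in Lemma 5, all independently.
- Given these, let $Z$ contain each slope independently with probability $2^jq^{-1/2}$.

The buyer wants the products in
$$U=\{(h,f)\in W:\ x\in h,\ f(x)=z,\ \text{the slope of }h\text{ is in }Z\}.$$
If $W$ is sparse, her valuation is
$$v(S)=2^{-j}\min\{\rho_{\mathcal Q}(S\cap U),\,2^j\}.$$
Otherwise it is zero. Restriction and truncation preserve matroid rank functions, so $v$ is a scaled matroid rank function with values in $[0,1]$.

Let $\mathcal D_0$ be the resulting distribution when $\mathcal Q=\mathcal P$, and let $\mathcal D_P$ be the distribution when $\mathcal Q=\mathcal P\setminus\{P\}$.

**Lemma 7.** *For large $q$, every $P\in\mathcal P$ satisfies $\mathrm{opt}(\mathcal D_P)\ge\dfrac1{3q}$, whereas $\mathrm{opt}(\mathcal D_0)\le\dfrac{2b+1}{qL}$.*

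*Proof.* Under $\mathcal D_P$, offer $(S_P,1)$. The event $z=P(x)$ has probability $1/q$. Condition on this event and on $j$ and $x$. Exactly $q$ products of $S_P$ have planes through $x$, and their slopes are distinct. Hence
$$|S_P\cap U|\sim\mathrm{Bin}(q,2^j/q).$$
A binomial distribution with an integer mean has that mean as its median (Kaas & Buhrman, 1980). So with probability at least $1/2-O(q^{-1/8})\ge1/3$, we have $|S_P\cap U|\ge2^j$ and $W$ is sparse. In that case $v(S_P)=1$ by Lemma 6(b). This proves the first claim.

For $\mathcal D_0$, fix an offer $(S,p)$ with $0<p\le1$, and write $\rho=\rho_{\mathcal P}$.

*Conflicts are rare.* For two conflicting products to lie in $U$, the point $x$ must be one of at most $d$ points, and $z$ must be their common value there. Both products must also lie in $W$, and both slopes in $Z$. A union bound over pairs shows that $S\cap U$ contains a conflict with probability at most
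$$q^4\cdot\frac d{q^3}\cdot\frac1q\cdot\frac1q\cdot\frac{R^2}q=\frac{dR^2}{q^2}\le\frac1{qL}.\tag{10}$$

*Without conflicts, one plane dominates.* Let $S^h$ be the set of products of $S$ on plane $h$. If $W$ is sparse and $S\cap U$ is conflict-free, then
$$\rho(S\cap U)\le b\max_h\rho(S^h\cap U).\tag{11}$$
If $S\cap U$ uses at most $d+1$ planes, or if the maximum is zero, this follows from subadditivity. Otherwise $S\cap U$ lies in some $S_P$ by Lemma 4(b), and its rank is at most $b$ by Lemma 6(b).

*One plane cannot serve many scales.* Define
$$m_h=\rho\big(\{(h,f)\in S^h\cap W:\ x\in h,\ f(x)=z\}\big),$$
with $m_h=0$ if $W$ is not sparse. This variable depends only on $(x,z,W)$. Bounding rank by cardinality gives
$$\sum_h\mathbb E\,m_h\le k\cdot q^{-1/2}\cdot q^{-2}=q^{-1/2}.$$
By (11), a sale without a conflict requires a plane $h$ whose slope is in $Z$ and which satisfies $2^j\le bm_h/p$. Given $(x,z,W)$, this happens for a fixed $h$ with probability
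$$\frac1L\sum_{j\in[L]:\,2^j\le bm_h/p}2^jq^{-1/2}\le\frac{2b\,m_h}{pL\sqrt q}.$$
Sum over $h$, take expectations and multiply by $p$. Sales without a conflict earn at most $2b/(qL)$. Adding (10) proves the second claim. $\square$

### D.5 HIDING THE GOOD BUNDLE

Fix a seller and a horizon $T\le n^C$, and draw $P\in\mathcal P$ uniformly. Run the seller against both $\mathcal D_0$ and $\mathcal D_P$, with the same buyer types and the same internal randomness.

The run against $\mathcal D_0$ is independent of $P$. By Lemma 6(c), each of its rounds has at most $2R$ polynomials whose removal from $\mathcal Q$ would change the value $v_t(S_t)$. If $P$ is none of these, the two runs coincide, by induction on $t$. By (7), the runs therefore differ with probability at most
$$\frac{2RT}{|\mathcal P|}\le\frac{2R\,q^{CD}}{q^{CD+2}}\le\frac1{qL}.$$

Each round against $\mathcal D_0$ earns at most $\mathrm{opt}(\mathcal D_0)$ in expectation, and any run earns at most $T$. By Lemma 7, some fixed $P$ then satisfies
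$$\mathbb E_{\mathcal D_P}[\mathrm{Rev}]\le\frac{(2b+2)T}{qL}\le\frac{6(b+1)}L\,T\,\mathrm{opt}(\mathcal D_P).$$
Here $b$ depends only on $C$, and $L=\Omega(\log k)$ with a constant depending only on $C$. Also $n=k^{D/2}$ and $\mathrm{opt}(\mathcal D_P)\ge1/(3\sqrt k)$. Taking $K$ large enough completes the proof. $\square$
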